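# The plateau before sparse attention: a short proof of its length and of the effect of repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zucchet, D'Angelo, Lampinen and Chan proposed a toy model in which sparse attention appears abruptly after a long plateau. By linearizing its gradient flow, they derived how the length of the plateau depends on sequence length, dimension and two forms of repetition. We recover their formulas with one substitution. We then prove their power law for the nonlinear flow itself, using two exact identities and a Gaussian integral. One argument covers both forms of repetition and every loss threshold, and it needs no Hessian or eigenvalue computation. It also gives the leading constant, $\sqrt{\pi/2}$, and shows that the logarithm in the original formula belongs to the linearization only.

---

An attention layer that starts uniform gives little weight to the few tokens that matter, so it learns slowly at first. Zucchet et al. [1] quantify this delay in a regression task. The task has sequence length $T$, dimension $d$, $B$ copies of the relevant token, and a probability $p$ that this token takes a fixed value. Their main theoretical result is that the plateau has time scale $1/\lambda$, where

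$$
\lambda:=\frac{B\sqrt{p^2d+(1-p)^2}}{\sqrt d\,T}. \tag{1}
$$

They treat the cases $p=0$ and $B=1$ separately. Each case goes through a dimension reduction, the Hessian of the reduced loss, and the spectrum of that Hessian at initialization.

This paper makes two contributions:

- We derive the linearized escape time for all $B$ and $p$ in a few lines (Theorem 1). This contains the escape-time formulas of [1].
- We give a short, self-contained proof of the power law for the exact dynamics, under the assumptions of [1] (Theorem 2).

The exact result also marks the limits of the original statement. The logarithm disappears. A term of order $d$ must be added when the dimension is very large. Finally, the dependence on $B$ changes if every attention score is trained separately.

## 1 Motivation

**What has to be proved?** The paper [1] has no numbered theorem. Its central claim, Equation (6) and its extensions to repeated data, concerns the time at which the loss falls to $1-\varepsilon$ times its initial value. The calculation behind it applies to a quadratic approximation of the loss, and simulations provide the link to the actual model. We treat both the approximation and the model.

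**Why does linearization not settle the question?** The approximation replaces $e^\Delta$ by $1+\Delta$, where $\Delta$ is the score gap between relevant and irrelevant tokens. At the predicted escape time, the linearized gap has order $\lambda^{-1/2}$. The approximation has therefore failed well before the event it predicts.

**What replaces it?** On the plateau, the gap is close to $r^2/2$, where $r$ is the norm of the weights. This leads to the scalar equation $\dot r=\lambda e^{r^2/2}$, whose solution from $0$ blows up at time $\sqrt{\pi/2}/\lambda$. The quadratic relation and this equation appear in Tian et al. [2], for unnormalized exponential attention with a stationary backpropagated gradient. Here we must account for the softmax, the noise from irrelevant tokens and the changing residual. We must also show that the loss falls once attention takes off. One identity handles the plateau and a second handles the fall.

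## 2 Escape times in single-location linear regression

We recall the setting (Section 2.1), state the linearized and exact results (Sections 2.2 and 2.3), and draw the consequences for repetition (Section 2.4). Appendix A contains all proofs.

### 2.1 The task and its gradient flow

A sequence contains $N:=T-B$ independent irrelevant tokens with law $\mathcal N(0,I/d)$, followed by $B$ copies of an independent relevant token $x_T$. This token equals $e_1$ with probability $p$ and is otherwise drawn from $\mathcal N(0,I/d)$. Its second moment is

$$
\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)=p\,e_1e_1^\top+\frac{1-p}{d}I .
$$

The target is $y^*=W^*x_T$, where $W^*\in\mathbb R^{d\times d}$ has unit columns. The model outputs $y=W\sum_j\operatorname{softmax}(a)_j\,x_j$, and the loss is $L=\frac12\mathbb E\|y-y^*\|^2$. All matrix norms and inner products are Frobenius.

The scores take one value on the relevant positions and another on the remaining ones. Let $\Delta$ be the difference. The total attention $m$ on the relevant positions and its odds $z$ are

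$$
m=\frac{z}{1+z},\qquad z=z_0e^\Delta,\qquad z_0:=\frac BN .
$$

We study the flow

$$
\dot W=-\nabla_WL,\qquad \dot\Delta=-\kappa\,\partial_\Delta L,\qquad W(0)=0,\quad \Delta(0)=0. \tag{2}
$$

**The dynamics analyzed in [1] are the case $\kappa=1$.** Gradient flow on all $T$ scores is the case $\kappa=1/B+1/N$. The initial loss is $1/2$, so the escape time is

$$
T_\varepsilon:=\inf\{t: L(t)\le(1-\varepsilon)/2\}.
$$

### 2.2 The linearized escape time follows from one substitution

The quadratic approximation used in [1] can be written as

$$
Q(v,\Delta)=\frac12-(1+\Delta)\langle b,v\rangle,\qquad b:=\frac BT\Big(p,\ \frac{1-p}{\sqrt d}\Big). \tag{3}
$$

The two coordinates of $v$ describe the weights in the repeated direction and in the other directions. Note that $\|b\|=\lambda$.

**Theorem 1 (linearized dynamics).** *Along its gradient flow from the origin, $Q$ reaches $(1-\varepsilon)/2$ at time*

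$$
T^{\rm lin}_\varepsilon=\frac1{2\lambda}\operatorname{arcsinh}\frac{\varepsilon}{\lambda}.
$$

*In particular, $T^{\rm lin}_\varepsilon\sim\frac1{2\lambda}\ln(\varepsilon/\lambda)$ as $\lambda\to0$.*

For $p=0$ this is the formula of [1, Appendix A.3.2], and taking also $B=1$ gives their Equation (6). For $B=1$ it gives the cross-sample scaling of [1, Appendix A.4.2].

### 2.3 The exact dynamics obey the power law, with no logarithm

The regime of [1] is $B/T\to0$ and $d\to\infty$. Equivalently, the quantity

$$
\delta:=(B/T)^{1/4}+d^{-1/2}
$$

tends to zero.

**Theorem 2 (exact dynamics).** *Fix $\varepsilon\in(0,1)$ and $K\ge1$. There are constants $C,\delta_0>0$, depending only on $\varepsilon$ and $K$, such that whenever $\delta\le\delta_0$, $p\in[0,1]$ and $\kappa\in[1/K,K]$, the flow (2) satisfies*

$$
(1-C\delta)\,\tau\ \le\ T_\varepsilon\ \le\ (1+C\delta)\,\tau+Cd,
\qquad \tau:=\frac1\lambda\sqrt{\frac{\pi}{2\kappa}}. \tag{4}
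$$

*If $p=0$, then also $T_\varepsilon\ge\varepsilon d/2$.*

For $\kappa=1$, as $\delta\to0$ with $d=o(1/\lambda)$, this gives

$$
T_\varepsilon\sim\sqrt{\frac\pi2}\;\frac{\sqrt d\,T}{B\sqrt{p^2d+(1-p)^2}}. \tag{5}
$$

**The transition is sharp.** The right side of (5) does not depend on $\varepsilon$. The loss therefore falls from 99% to 1% of its initial value in a vanishing fraction of the time spent on the plateau.

**The logarithm does not carry over.** In the same regime, $T^{\rm lin}_\varepsilon/T_\varepsilon\sim\ln(1/\lambda)/\sqrt{2\pi}$, which diverges. Equation (6) of [1] is thus false if read as an asymptotic formula for the exact flow, although its power law is correct.

**The term of order $d$ is necessary.** For $p=0$ and $\kappa=1$, Theorem 2 gives $T_\varepsilon=\Theta(\sqrt d\,T/B+d)$, whatever the relative size of $d$ and $T$. The second term is the time needed to fit the weights.

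### 2.4 Both forms of repetition shorten the plateau

**In-context repetition.** Equation (5) confirms the factor $1/B$ for the dynamics of [1], in which $\Delta$ is a single trained parameter. If all $T$ scores are trained, the gradient is shared among $B$ relevant scores and $\kappa\sim1/B$. For fixed $B$ and $p=0$, with $d\to\infty$ and $\sqrt d=o(T)$, Theorem 2 then gives

$$
T_\varepsilon\sim\sqrt{\pi/2}\;T\sqrt{d/B}.
$$

The speed-up is therefore $B$ in the first parametrization and $\sqrt B$ in the second.

**Cross-sample repetition.** Equation (5) confirms the speed-up by $\sqrt{p^2d+(1-p)^2}$. The simulations of [1] show this gain also for the test loss $L_{\rm test}$, which is evaluated with $p=0$ and the same $B$. The proof covers that case too.

**Corollary 3.** *Fix $\bar p<1$. For $p\le\bar p$, the bounds (4) also hold for the first time at which $L_{\rm test}\le(1-\varepsilon)/2$, with constants that may depend on $\bar p$.*

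## 3 Discussion

**Relation to earlier theory.** The model, its reduction by symmetry, the rate $\lambda$, and the hyperbolic solution of the linearized flow for $p=0$ are due to [1]. Our first identity is a balance law of the kind known for linear and homogeneous networks [3, 4]. Its closest antecedent is [2, Theorems 1 and 2], where the error function also appears. Vashisht and Ramaswamy [5] find a similar quadratic relation in a classification model. Our use of the second identity follows the pattern of the perceptron convergence proof [6]: the correlation with the target grows steadily, while the norm of the weights limits how large it can become.

Convergence of gradient descent has been proved for related token-selection models by Wang et al. [7] and Zhang et al. [8]. Varre et al. [9] and Yüksel et al. [10] study gradient flows of closely related products of value matrices and softmax vectors. To our knowledge, these works do not give the escape time with repetition, and (4) has not been proved before.

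**Where does the simplification come from?** Cross-sample repetition makes the columns of $W$ learn at different speeds, which is why [1] needs a second analysis. Both of our identities hold for any $\Sigma$. On the plateau, $\Sigma$ then enters only through the number $\|W^*\Sigma\|$. After the plateau, the second identity involves the loss directly, so we never have to solve for the trajectory.

**How does the constant compare with the published simulations?** Take $T=4096$, $d=64$, $B=1$ and $\varepsilon=0.8$. The fit $1.51\,T^{0.99}B^{-0.99}d^{0.49}$ of [1, Figure 2] equals about $1.33\sqrt d\,T$. Equation (5) gives $1.25\sqrt d\,T$, whereas their Equation (6) gives $5.1\sqrt d\,T$. Their separate cross-sample fit, evaluated at $p=0$, is about twice their first fit, and our analysis does not explain that difference. We ran no new experiments, and our results concern the toy model only.

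# Appendix

## A Proofs

### A.1 Assumptions and notation

We use the five assumptions of [1]: gradient flow on the expected loss, uniform initial attention, unit columns of $W^*$, zero initial weights, and small $\delta$. No result from the references is used.

Put $G:=W^*\Sigma$ and $g:=\|G\|=(\sum_i\sigma_i^2)^{1/2}$. Since $\sum_i\sigma_i=1$,

$$
d^{-1/2}\le g\le1,\qquad \max_i\sigma_i\le g.
$$

Constants in $O(\cdot)$ depend only on $\varepsilon$ and $K$, and $\delta$ is taken small enough in terms of them. We have $dg^2=p^2d+(1-p)^2+2p(1-p)$. By the AM–GM inequality, the last term is at most $d^{-1/2}$ times the sum of the other two. Hence

$$
gz_0=(1+O(\delta))\,\lambda. \tag{6}
$$

### A.2 The loss and its flow

Write $E:=W^*-mW$. The irrelevant tokens are centered and independent, and each receives attention $(1-m)/N$. Therefore

$$
L=\frac12\langle E,E\Sigma\rangle+\frac{(1-m)^2}{2dN}\|W\|^2\ \ge\ \frac12-m\langle G,W\rangle, \tag{7}
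$$

where the inequality drops the nonnegative terms that are quadratic in $W$. Set

$$
\eta:=\frac{1-m}{dN}=\frac{m\,e^{-\Delta}}{dB},\qquad A:=-\partial_mL=\langle W,E\Sigma\rangle+\eta\|W\|^2 .
$$

As $dm/d\Delta=m(1-m)$, the flow (2) reads

$$
\dot W=mE\Sigma-(1-m)\eta W,\qquad \dot\Delta=\kappa\,m(1-m)A. \tag{8}
$$

The solution exists for all time, because $\int_0^t(\|\dot W\|^2+\dot\Delta^2/\kappa)=L(0)-L(t)\le\frac12$ rules out blow-up.

Given $m$, the equation for $W$ is linear. Its $i$-th column is $w_i$ times that of $W^*$, where

$$
\dot w_i=m\sigma_i-\big(m^2\sigma_i+(1-m)\eta\big)w_i,\quad w_i(0)=0,
\qquad\text{so}\qquad 0\le w_i\le\sigma_it. \tag{9}
$$

If all $T$ scores are trained, symmetry and uniqueness keep them equal within each group. The relevant scores share the total gradient $\partial_\Delta L$ equally, and the others share $-\partial_\Delta L$ equally. This gives (2) with $\kappa=1/B+1/N$.

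### A.3 Linearized dynamics: proof of Theorem 1

The approximation of [1] amounts to keeping the right side of (7) and replacing $m$ by $(B/T)(1+\Delta)$. In the coordinates $v=(w_1,\sqrt{d-1}\,w_2)$, the coefficients of $\langle G,W\rangle$ are $(\sigma_1,\sqrt{d-1}\,\sigma_2)$, which [1] replaces by $(p,(1-p)/\sqrt d)$. The result is (3). Its gradient flow is exactly the linear system of [1] in each of the cases $p=0$ and $B=1$.

Let $u:=\langle b,v\rangle/\lambda$ and $h:=1+\Delta$. The flow of $Q$ gives $\dot u=\lambda h$ and $\dot h=\lambda u$, so $h\pm u=e^{\pm\lambda t}$. Thus

$$
Q=\tfrac12-\lambda uh=\tfrac12\big(1-\lambda\sinh 2\lambda t\big),
$$

which equals $(1-\varepsilon)/2$ when $\sinh2\lambda t=\varepsilon/\lambda$. ∎

### A.4 Exact dynamics: proof of Theorem 2

Put $\ell:=\ln(1/z_0)\ge1$ and $z_*:=z_0^{1/3}$, so that $\ell z_*=O(\delta)$. Let $t_*\in(0,\infty]$ be the first time at which $z=z_*$. We measure progress by the accumulated attention

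$$
\rho(t):=\int_0^t m .
$$

#### A.4.1 Two identities

Along the flow,

$$
\frac{d}{dt}\Big[\frac{\Delta+z}{\kappa}-\frac{\|W\|^2}{2}\Big]=\eta\|W\|^2, \tag{10}
$$

$$
\frac{d}{dt}\Big[\langle W^*,W\rangle-\frac z\kappa\Big]=2mL-\eta\,\big\langle W,\ mW+(1-m)W^*\big\rangle. \tag{11}
$$

Indeed, (8) gives $\dot z=z\dot\Delta=\kappa m^2A$, so $\dot\Delta+\dot z=\kappa mA$. It also gives $\langle W,\dot W\rangle=mA-\eta\|W\|^2$, which proves (10). For (11), compute

$$
\langle W^*,\dot W\rangle-m^2A=m\langle E,E\Sigma\rangle-(1-m)\eta\langle W^*,W\rangle-m^2\eta\|W\|^2
$$

and substitute $\langle E,E\Sigma\rangle=2L-(1-m)\eta\|W\|^2$.

Integrating (10) yields $\frac\kappa2\|W\|^2\le\Delta+z-z_0$. The right side has the sign of $\Delta$, so $\Delta\ge0$. It is at most $\ell+2z$, because $\Delta=\ell+\ln z$. It is also at most $2e^\Delta$, while $\eta\le me^{-\Delta}/d$. At all times, therefore,

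$$
\|W\|^2=O(\ell+z),\qquad \eta\big(\|W\|+\|W\|^2\big)=O(m/d). \tag{12}
$$

In particular, since $m\le z$,

$$
m\|W\|=O(\delta)\qquad\text{whenever } z\le z_*. \tag{13}
$$

#### A.4.2 The length of the plateau is a Gaussian integral

Let $t\le t_*$ and put $r:=g\rho$. By (8), (12) and (13),

$$
\|\dot W-mG\|\le gm^2\|W\|+\eta\|W\|=O(\delta gm),
$$

where we used $1/d\le\delta g$. Integrating gives $\|W\|=(1+O(\delta))\,r$.

Now integrate (10). By (12), its right side contributes $O(\rho/d)=O(\delta r)$. Moreover, $0\le z-z_0=z(1-e^{-\Delta})\le z_*\Delta$. It follows that

$$
\Delta=\frac\kappa2r^2+O\big(\delta(1+r^2)\big). \tag{14}
$$

By (6), $\dot r=gz_0e^\Delta/(1+z)=(1+O(\delta))\lambda e^\Delta$. Since $r$ is strictly increasing, we can use it as the variable of integration:

$$
\lambda t=\int_0^{r(t)}\exp\Big(-\frac\kappa2s^2+O\big(\delta(1+s^2)\big)\Big)\,ds. \tag{15}
$$

The integrand lies between two Gaussian functions, each with integral $(1+O(\delta))\sqrt{\pi/(2\kappa)}$ over $[0,\infty)$. So $t_*$ is finite and at most $(1+O(\delta))\tau$.

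At $t_*$ we have $\Delta=2\ell/3$, so (14) gives $\kappa r^2\ge\ell$. The tail of the smaller Gaussian beyond $r(t_*)$ is then $O(e^{-\ell/2})=O(\delta)$. Hence

$$
t_*=(1+O(\delta))\,\tau. \tag{16}
$$

By (7) and (13), $L\ge\frac12-O(\delta)$ on $[0,t_*]$. Thus $T_\varepsilon>t_*$, which proves the lower bound in (4).

#### A.4.3 The loss falls soon afterwards

First, $z$ cannot return below $z_*$. Whenever $z\le z_*$, (9) and (13) give $0\le mw_i\le1$. Then

$$
A\ge\sum_i\sigma_iw_i(1-mw_i)\ge0,
$$

so $\dot z\ge0$. Consequently $z\ge z_*$ and $m\ge z_*/2$ for all $t\ge t_*$.

Next, for $t<T_\varepsilon$ we have $2L\ge1-\varepsilon$. By (12) and $\|W^*\|=\sqrt d$, the last term of (11) is $O(m/\sqrt d)$. The right side of (11) is therefore at least $(1-\varepsilon)m/2$. Integration and Cauchy–Schwarz give

$$
\frac{1-\varepsilon}{2}\,\rho+\frac{z-z_0}{\kappa}\le\sqrt d\,\|W\|.
$$

By (12) and AM–GM, for some $c=O(1)$,

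$$
\rho+z\ \le\ c\sqrt{d(\ell+z)}\ \le\ \frac{c^2d}{4}+\ell+z. \tag{17}
$$

Since $\dot\rho=m$, this bounds the length of the interval $[t_*,T_\varepsilon)$:

- Throughout the interval, $\rho=O(d+\ell)$. The total time with $m>1/2$ is thus $O(d+\ell)$.
- If $m\le1/2$, then $z\le1$, and (17) forces $\rho\le c\sqrt{2d\ell}$. As $\dot\rho\ge z_*/2$, the total time with $m\le1/2$ is $O(\sqrt{d\ell}/z_*)$.

Adding the two and using AM–GM gives

$$
T_\varepsilon-t_*=O\big(d+\ell/z_*^2\big)=O(d+\delta\tau).
$$

The last step uses $\ell/z_*^2=\ell z_*/z_0$ and $\lambda\le z_0$. Together with (16), this proves the upper bound in (4).

Finally, (7) and (9) give $L(t)\ge\frac12-g^2t$. For $p=0$ we have $g^2=1/d$, so $T_\varepsilon\ge\varepsilon d/2$. ∎

### A.5 Test loss: proof of Corollary 3

The test loss is (7) with $\Sigma$ replaced by $I/d$. On $[0,t_*]$, (13) gives

$$
L_{\rm test}\ge\frac12-\frac{m\|W\|}{\sqrt d}\ge\frac12-O(\delta),
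$$

so the lower bound follows from (16).

Since $\Sigma\succeq(1-\bar p)I/d$, we also have $L_{\rm test}\le L/(1-\bar p)$. The upper bound follows from Theorem 2 with the threshold $\varepsilon'$ defined by $1-\varepsilon'=(1-\varepsilon)(1-\bar p)$. ∎
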